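# Maximum Likelihood Gene Tree Topologies Need Not Determine the Species Tree, Even under a Strict Molecular Clock

Claude

*Autonomous unpublished manuscript*

*Abstract.*—Summary methods estimate a species tree from estimated gene trees. Under a strict molecular clock, some are consistent at every fixed sequence length, provided each triplet of taxa is analyzed separately. We show that this guarantee is lost when gene trees are estimated on all taxa by maximum likelihood, and that changing the summary method cannot restore it. Our main result concerns six taxa, a strict clock, almost every GTR+Γ model, and an unknown distribution of gene-specific rates. For every sufficiently large sequence length, three species trees that resolve one very short branch differently, each with a suitable distribution of gene rates, give exactly the same distribution of estimated gene tree topologies. Hence no method that reads only these topologies is consistent, although one site per locus identifies the species tree. We also treat the Jukes–Cantor model with a strict clock and no rate variation. There, ASTRAL and MP-EST applied to maximum likelihood gene trees are positively misleading on some five-taxon trees, at every sufficiently large sequence length. [gene tree estimation error; identifiability; maximum likelihood; molecular clock; multi-species coalescent; summary methods]

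Many phylogenomic analyses have two steps. A tree is estimated for each locus, usually by maximum likelihood (ML), and the resulting topologies are passed to a summary method such as ASTRAL (Mirarab et al. 2014) or MP-EST (Liu et al. 2010). The second step rests on the fact that, under the multi-species coalescent, the distribution of true gene tree topologies determines the unrooted species tree (Allman et al. 2011). Loci have limited length, however, so the input is affected by gene tree estimation error (GTEE).

Roch and Warnow (2015) asked which guarantees survive when the number of loci grows and their length $\ell$ stays fixed. Under the Jukes–Cantor model with a strict molecular clock, they obtained consistency for every $\ell$ by estimating each rooted triplet from its own three sequences. They left open the case met in practice, where each gene tree is estimated on all the taxa. They also called for new summary methods that are provably robust to GTEE.

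The closest later result is that of Roch et al. (2019). Using long-branch attraction on a four-taxon tree that is far from clock-like, they showed that methods returning the most frequent ML quartet tree are inconsistent at each fixed $\ell$. Two possibilities remained. The standard analyses might be safe under a clock. And where they fail, a better summary method, perhaps one that models the errors of ML exactly, might succeed. The second possibility is plausible because several methods that work directly with sequences are consistent for short loci under suitable models (Dasarathy et al. 2015; Allman et al. 2019; Zhang et al. 2025).

We show that neither possibility holds in general. Both of our results assume a strict clock and equal population sizes, and both apply to every sufficiently large $\ell$.

- **No topology-based summary method is consistent (Theorem 1).** For almost every GTR+Γ model, there are three six-taxon species trees with different unrooted topologies that give the same distribution of ML gene tree topologies. The trees differ around one short branch. Each has its own distribution of gene rates, and the three distributions can be arbitrarily close to a prescribed gamma or lognormal distribution. The likelihood may be correctly specified, and the same result holds for maximum parsimony gene trees.

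- **The standard methods fail even without rate variation (Theorem 2).** Under the Jukes–Cantor model, ASTRAL and MP-EST applied to ML gene trees converge to a wrong tree for some five-taxon species trees. The branch they resolve incorrectly can have length of order $\ell^{-1/2}$ in substitution units, and can be arbitrarily long in coalescent units.

In the setting of Theorem 1, the species tree can be recovered from the true gene tree topologies, and also from a single site per locus (Proposition 1). The information is therefore lost when the gene trees are estimated.

The proof of Theorem 1 has three parts. First, a clock forces certain symmetries on the distribution of site patterns, and we show that distributions with all these symmetries can still lead ML to any tree, up to exchanging sister species. Second, although these artificial distributions need not arise from a tree, they satisfy every polynomial identity that holds along a suitable family of clock models with gamma rates. It follows that the probabilities of the estimated topologies, as functions of the gene rate, obey only the obvious linear relations. Third, a small change in the distribution of gene rates can then cancel any small change in the species tree.

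The use of rate mixtures to make one tree imitate another goes back to Steel et al. (1994); see also Matsen and Steel (2007). Štefankovič and Vigoda (2007) related such ambiguity to the absence of linear tests. In those works the sequence distributions coincide, whereas here they differ. We also use the observation of Tuffley and Steel (1997) that ML selects a most parsimonious tree when constant sites are abundant. The proof of Theorem 2 uses a large-sample analysis of ML near an unresolved tree, as in Susko (2011).

## Recommendations

Clock-like data do not by themselves justify a claim of consistency for a summary analysis. The first theorem also limits what method development can achieve. To be consistent at a large fixed locus length throughout the model considered here, an analysis must estimate gene trees differently or retain more than their topologies. Our results do not apply to methods that read sequences, branch lengths or support values, such as weighted ASTRAL (Zhang and Mirarab 2022).

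Caution is also needed when discordance among estimated gene trees is attributed to incomplete lineage sorting (ILS). In Theorem 1(b), a single distribution of estimated topologies is compatible with every positive coalescent length of the disputed branch.

These are statements about guarantees, and they do not measure how often errors occur on real data. In particular, the proof of Theorem 1 gives no numerical value for the sequence length beyond which it applies, and the branch it requires may be extremely short in substitution units.

## Theoretical Results

### True Gene Trees

*Species trees.*—Let $X=\{a,a',b,b',c,d\}$, with all leaves at height zero. Write $A=(a,a')$ and $B=(b,b')$. The unresolved species tree
$$S_0=((A,B,c),d)$$
has its two cherries at heights $s$ and $s'$, its trichotomy at height $h>\max(s,s')$, and its root at height $h_0>h$.

For small $f>0$, the trees $S_1(f),S_2(f),S_3(f)$ resolve the trichotomy by joining $(B,c)$, $(A,B)$ and $(A,c)$, respectively, at height $h-f$. Their unrooted topologies $T_1,T_2,T_3$ are distinct. We set $S_k(0)=S_0$. All these trees are invariant under the group $H$ of order four generated by the exchanges $(a\,a')$ and $(b\,b')$.

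*Gene trees.*—Loci are independent, and one lineage is sampled per species. Gene trees follow the multi-species coalescent (Rannala and Yang 2003), in which each pair of lineages in a population coalesces at rate $1/\theta$. The short branch thus has length $f/\theta$ in coalescent units. By $\theta=0$ we mean that the gene tree equals the species tree. Each gene has an independent rate $\beta$, drawn from a distribution $\nu$ on $(0,\infty)$.

*Sequences.*—Each of the $\ell$ sites has an independent rate $r$, gamma distributed with mean one and shape $\alpha$. Given the gene tree and the rates, the sites evolve independently from stationarity, with transition matrix $e^{\beta r\tau Q}$ on an edge of duration $\tau$. Here $Q$ is a reversible $4\times4$ rate matrix with positive off-diagonal entries. No rate depends on the lineage, so every gene obeys a strict clock.

We write $\omega=(Q,\alpha,s,s',h,h_0)$. With $Q$ described by its base frequencies and exchangeabilities, $\omega$ ranges over a connected open subset of a Euclidean space. "Almost every" refers to Lebesgue measure.

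### Estimated Gene Trees

A *gene tree estimator* $\hat T$ maps alignments, possibly at random, to unrooted binary topologies. It is *equivariant* if relabeling the taxa relabels the distribution of its output in the same way. Gene trees rooted at the outgroup $d$ carry the same information as unrooted ones.

*Characters and weights.*—A site pattern partitions $X$ into at most four blocks. We call such a partition a *character*, and a real function on characters a *weight*. A probability weight defines a distribution of site patterns: draw a character, and give its blocks distinct nucleotides uniformly at random.

Let $l(\chi,T)$ be the parsimony length of the character $\chi$ on $T$, and put $l(v,T)=\sum_\chi v(\chi)l(\chi,T)$. For a probability weight $v$, let $v^\varepsilon$ be the mixture that draws from $v$ with probability $\varepsilon$ and takes the constant character otherwise.

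We call $\hat T$ *parsimony-like* if, for each strictly positive probability weight $v$, there is $\varepsilon\in(0,1)$ with the following property. When the sites are drawn independently from $v^\varepsilon$, the probability that $\hat T$ minimizes $l(v,\cdot)$ tends to one as $\ell\to\infty$.

*Maximum likelihood.*—ML maximizes over the topology, over edge lengths in $[0,\infty]$, and over $(Q,\alpha)$ in a fixed nonempty compact set $\mathcal K$. As is usual, no clock is imposed on the fitted tree. We allow $\alpha=\infty$, meaning equal site rates, and $\mathcal K$ may be a single point. ML and maximum parsimony are equivariant whenever their tie-breaking rule is, for instance when ties are broken uniformly.

**Lemma 1.** *Maximum parsimony and ML are parsimony-like.*

*Proof.* For parsimony this is the law of large numbers. For ML, define
$$\Lambda_T(q)=\sup_p\sum_x q(x)\log p(x),$$
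where $x$ runs over site patterns and $p$ over the distributions that can be fitted on $T$. Let $\kappa$ be the maximum over $\mathcal K$ of $\frac14\sum_i\log\pi_i$, where $\pi$ is the stationary distribution. We claim that
$$\Lambda_T(v^\varepsilon)=(1-\varepsilon)\kappa+l(v,T)\,\varepsilon\log\varepsilon+O(\varepsilon).\tag{1}$$

For the lower bound, take a model attaining $\kappa$ and give every edge length $\varepsilon$. The constant pattern in state $i$ has probability $\pi_i-O(\varepsilon)$, and a pattern of parsimony length $l$ has probability at least a constant times $\varepsilon^l$.

For the upper bound, take any fitted model. Let $\tau$ be its total edge length and $\zeta$ its probability of a nonconstant pattern. Some two leaves are at distance at least $\tau/9$, so $\zeta\ge C^{-1}\min(\tau,1)$. A pattern of length $l$ needs at least $l$ substitutions, so its probability is at most $C\min(\tau,1)^l\le C'\zeta^l$. These constants are uniform over $\mathcal K$. The constant patterns have probabilities $\pi_i-\zeta_i$, where $\zeta_i\ge0$ and $\sum_i\zeta_i=\zeta$. Since $\log(\pi_i-\zeta_i)\le\log\pi_i-\zeta_i$, the expected log-likelihood is at most
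$$(1-\varepsilon)(\kappa-\zeta/4)+\varepsilon\, l(v,T)\log\zeta+O(\varepsilon).$$
Maximizing over $\zeta$ proves (1).

By (1), for small fixed $\varepsilon$, every maximizer of $\Lambda_T(v^\varepsilon)$ minimizes $l(v,T)$. Each $\Lambda_T$ is finite and convex on strictly positive vectors, and so is continuous at $v^\varepsilon$. The empirical pattern frequencies converge to $v^\varepsilon$, which completes the proof. ∎

We will also need the following regularity properties.

**Lemma 2.** *Fix $\ell$, an estimator and a topology $T$. Under $S_0$, the probability that $\hat T=T$ given $\beta$ is real analytic in $(\omega,\theta,\beta)$ for $\theta>0$, and in $(\omega,\beta)$ for $\theta=0$. Under $S_k(f)$, it is continuous in $(f,\theta)$, including where $f$ or $\theta$ is zero.*

*Proof.* It suffices to consider the probability of one alignment. This is a finite sum, over coalescent histories, of integrals over site rates and coalescence times. Express times in each finite population as fractions of its duration, and times above the root in units of $\theta$. The domains of integration are then fixed. The densities are holomorphic in the parameters and are locally dominated by integrable functions.

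Each edge length is a nonnegative linear combination of $\theta$ and the population durations. Under small complex perturbations of the parameters, it therefore stays in a thin sector around the positive axis. The matrices $e^{\tau Q}$ are uniformly bounded for $\tau$ in that sector, because zero remains a simple eigenvalue of $Q$ and the other eigenvalues stay near fixed negative numbers. The integrals are thus holomorphic. For $\theta=0$ the same argument applies without the coalescence times.

Finally, the law of the gene tree's distance matrix is weakly continuous in $(f,\theta)$, and the alignment probability is a bounded continuous function of that matrix. ∎

### Species Tree Reconstruction

A *topology-based summary method* maps $g$ estimated topologies, possibly at random, to a species tree. It may know $\ell$, $Q$, $\alpha$, $\theta$ and the gene tree estimator, but not $\nu$. It is *consistent* if, for every species tree and every $\nu$, the probability that it returns the correct unrooted topology tends to one as $g\to\infty$.

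For comparison, we record a familiar consequence of the clock (cf. Dasarathy et al. 2015; Allman et al. 2019).

**Proposition 1.** *In the model above, the distribution of a single site determines the rooted species tree topology.*

*Proof.* Two species that diverged at height $y$ have coalescence time $y+\theta E$, where $E$ is a standard exponential variable. By the spectral decomposition of a reversible $Q$, the probability of a mismatch increases strictly with distance. After averaging over $E$, $\beta$ and $r$, it is one and the same strictly increasing function of $y$ for all pairs of species. The order of the divergence heights determines the topology. ∎

## Species Tree Estimation with Rate Variation across Genes and Sites

### Balanced Weights

If $a'$ is deleted from $S_0$, then $a$ and $c$ become exchangeable. Likewise, $b$ and $c$ become exchangeable when $b'$ is deleted. Accordingly, we call a weight *balanced* if:

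- it is $H$-invariant;
- its marginal on $X\setminus a'$ is invariant under $(a\,c)$;
- its marginal on $X\setminus b'$ is invariant under $(b\,c)$.

The next lemma says that the last two conditions place no restriction on how parsimony ranks the trees.

**Lemma 3.** *For every $H$-invariant weight $v$, there is a balanced weight $\tilde v$ such that $l(\tilde v,T)-l(v,T)$ does not depend on $T$.*

*Proof.* Let $\gamma$ be an $H$-invariant function on trees with sum zero, and put
$$F(\chi)=-\sum_T\gamma(T)\,l(\chi,T).$$
By linear duality, it is enough to show that if $F$ is orthogonal to all balanced weights, then $F=0$.

On $H$-invariant weights, such an $F$ acts as a linear combination of the constraints on the two marginals. Averaging that combination over $H$ gives
$$F(\chi)=u(\chi\setminus a')+u(\chi\setminus a)+w(\chi\setminus b')+w(\chi\setminus b).\tag{2}$$
Here $u$ is a function of characters on $\{a,b,b',c,d\}$ that is invariant under $(b\,b')$ and changes sign under $(a\,c)$. In $\chi\setminus a$, the leaf $a'$ is renamed $a$. The function $w$ has the same properties with the roles of $A$ and $B$ exchanged. We will show that $u=w=0$.

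*Identities satisfied by $F$.* We denote a character by listing its nonsingleton blocks in brackets. A character $[Y]$ with one such block has the same length on all trees, so $F[Y]=0$. For $|R|\ge2$, the length of $[ij|R]$ is a constant minus the indicator that $ij$ is a cherry of $T$ restricted to $\{i,j\}\cup R$. Thus $F[ij|R]$ is the total $\gamma$-mass of the trees with that property. For $i\in W\subseteq X$, let
$$\sigma_W(i)=\sum_{j\in W\setminus i}F[ij\,|\,W\setminus ij].$$
We have three identities:
$$F[ij|km]+F[ik|jm]+F[im|jk]=0;\tag{3}$$
$$\sum_{R\subset W\setminus ij,\ |R|=2}F[ij|R]=3F[ij\,|\,W\setminus ij]-\sigma_W(i)-\sigma_W(j)\quad\text{if }|W|=5;\tag{4}$$
$$\sum_{k\ne i}\sigma_{X\setminus k}(i)-3\sigma_X(i)\quad\text{does not depend on }i.\tag{5}$$

Each is checked on a single tree, and additive constants disappear because $\gamma$ sums to zero.

Identity (3) holds because a tree displays exactly one of the three quartet trees.

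For (4), recall that a five-leaf tree has two cherries and a central leaf. The count on the left is 3 if $ij$ is a cherry, 1 if $i$ or $j$ is central, and 0 otherwise. In each case it exceeds the count on the right by 2.

For (5), recall that a six-leaf tree is a caterpillar or has three cherries. In a caterpillar, a cherry leaf lies in a cherry after all five deletions of another leaf, and a middle leaf does so after two. The expression is therefore 2 for every leaf. In a tree with three cherries it is $4-3=1$ for every leaf.

*Step 1: Characters with one nonsingleton block.* The function $u$ vanishes on $[Y]$ if $Y$ contains both or neither of $a,c$. Applying (2) to $[aa'c]$ and $[aa'cd]$ therefore gives $w[aa'c]=w[aa'cd]=0$. By antisymmetry, $w[Y]=0$ whenever $Y$ contains $a$ and $a'$.

Next apply (2) to $[\{a,a'\}\cup Z]$, where $Z$ is a nonempty subset of $\{b,b',d\}$. This gives $u[\{a\}\cup Z]=0$. Hence $u$ vanishes on all characters with one nonsingleton block, and by symmetry so does $w$.

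By its symmetries, $u$ is now determined by the five numbers
$$x_1=u[ab|b'd],\quad x_2=u[ad|bb'],\quad y=u[ab|cd],\quad z_1=u[ab|b'cd],\quad z_2=u[ad|bb'c].$$
It vanishes on every character that is not obtained from these five by $(b\,b')$ and $(a\,c)$. We write $\bar x_1,\bar x_2,\bar y,\bar z_1,\bar z_2$ for the corresponding values of $w$.

*Step 2: The values $x_1,x_2$.* Identity (3) on $\{a,b,b',d\}$ gives $2x_1+x_2=0$. Similarly, $2\bar x_1+\bar x_2=0$. For $W=X\setminus c$, equation (2) gives
$$F[aa'|bb'd]=2\bar x_2,\qquad F[ab|a'b'd]=x_1+\bar x_1,\qquad F[ad|a'bb']=x_2+2\bar x_1.$$
Therefore
$$\sigma_W(a)=\sigma_W(a')=(2x_1+x_2)+2(2\bar x_1+\bar x_2)=0.$$
Also $F[aa'|bb']=0$ and $F[aa'|bd]=\bar x_2$. Identity (4) for the pair $aa'$ reads $2\bar x_2=6\bar x_2$. Hence $\bar x_1=\bar x_2=0$, and by symmetry $x_1=x_2=0$.

*Step 3: The value $y$.* For $W=X\setminus a'$, equation (2) now gives the following values.

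| $ij$ | $ab$ | $ac$ | $ad$ | $bc$ | $cd$ | $bd$ | $bb'$ |
|---|---|---|---|---|---|---|---|
| $F[ij\mid W\setminus ij]$ | $z_1+\bar y$ | $-2\bar y$ | $z_2$ | $-z_1$ | $2\bar y-z_2$ | $-\bar y$ | $0$ |

Thus $\sigma_W(a)=-\sigma_W(c)=2z_1+z_2$ and $\sigma_W(b)=0$. Also $F[ac|bb']=0$ and $F[ac|bd]=-\bar y$. Identity (4) for the pair $ac$ reads $-2\bar y=-6\bar y$. Hence $\bar y=0$, and by symmetry $y=0$.

Now $F$ vanishes on all characters $[ij|km]$, so (4) for the pair $ab$ gives $0=3z_1-(2z_1+z_2)$. We may therefore write $z=z_1=z_2$, and likewise $\bar z=\bar z_1=\bar z_2$.

*Step 4: The value $z$.* By Step 3 and its symmetric counterpart, the only term of $\sum_{k\ne a}\sigma_{X\setminus k}(a)$ that can be nonzero is the one with $k=a'$, and it equals $3z$. All terms of the corresponding sum for $d$ vanish. On the full leaf set, (2) gives:

| $ij$ | $aa'$ | $ab$ | $ac$ | $ad$ | $bd$ | $cd$ |
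|---|---|---|---|---|---|---|
| $F[ij\mid X\setminus ij]$ | $0$ | $z+\bar z$ | $-2\bar z$ | $z$ | $\bar z$ | $-2z-2\bar z$ |

Thus $\sigma_X(a)=3z$ and $\sigma_X(d)=0$. Comparing $a$ with $d$ in (5) gives $3z-9z=0$. Hence $z=0$, and by symmetry $\bar z=0$. ∎

### Steering the Estimator

**Lemma 4.** *For every binary tree $T$ on $X$, there is a strictly positive balanced probability weight whose most parsimonious trees are exactly the trees in the orbit $HT$.*

*Proof.* Let $\mathcal L$ be the space of functions on trees spanned by the constants and the functions $l(\chi,\cdot)$. We first find an $H$-invariant $\psi\in\mathcal L$ whose set of maximizers is $HT$.

Indicators of cherries belong to $\mathcal L$, as seen in the proof of Lemma 3. Say that a tree has the *end* $(ij,k)$ if $ij$ is a cherry and $ijk|R$ is a split, where $R=X\setminus ijk$. Then
$$\mathbf 1\{ij\text{ is a cherry after deleting }k\}=\mathbf 1\{\text{cherry }ij\}+\mathbf 1\{\text{split }ijk|R\}-\mathbf 1\{\text{end }(ij,k)\}.$$
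The left side belongs to $\mathcal L$. When we sum over the three choices of $k$ in the triple, the last two terms contribute twice the indicator of the split. So that indicator belongs to $\mathcal L$, and hence so does the indicator of each end.

Suppose $T$ is a caterpillar, with ends $e_1$ and $e_2$, where $e_1$ contains $c$. Let $\psi(T')$ be the number of ends of $T'$ in $He_1\cup He_2$. Its maximum is 2, attained on $HT$. Conversely, suppose $\psi(T')=2$. Exactly one end of $T'$ contains $c$, so after applying an element of $H$ we may assume that its ends are $e_1$ and $\eta e_2$, with $\eta\in H$. The permutation $\eta$ preserves the leaf set of $e_2$, so each of its transpositions acts within one of the two ends. Removing those that act within $e_1$ gives an element of $H$ carrying $T$ to $T'$.

Suppose instead that $T$ has three cherries. Let $\psi(T')$ count the cherries of $T'$ that are $H$-images of cherries of $T$. There are six orbits of trees with three cherries. With primes omitted, their sets of cherry types are
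$$\{cd,aa,bb\},\ \{cd,ab\},\ \{ac,ad,bb\},\ \{bc,bd,aa\},\ \{ac,bd,ab\},\ \{bc,ad,ab\}.$$
None of these sets contains another, so $\psi(T')=3$ exactly when $T'\in HT$.

In both cases, averaging over $H$ and applying Lemma 3 gives a balanced weight $v$ such that $l(v,\cdot)+\psi$ is constant.

It remains to obtain positivity. The 15 characters with block sizes $(2,4)$ have total length 28 on a caterpillar and 27 on a tree with three cherries. The 10 characters with block sizes $(3,3)$ have total lengths 23 and 24, respectively. Indeed, on either shape four of them have length 3, and the rest have length 2, except for the central split of the caterpillar.

These two families favor opposite shapes. Start with weight one on every character, and add a suitable nonnegative multiple of one of the families. This gives a strictly positive weight $v_0$ that is invariant under all permutations of $X$ and for which $l(v_0,\cdot)$ is constant. For small $\epsilon>0$, the normalization of $v_0+\epsilon v$ has the required properties. ∎

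### From Balanced Weights to Clock Trees

Let $\hat T$ be parsimony-like, and let $\mathcal O$ be the set of $H$-orbits of binary trees on $X$. Mixing with the constant character preserves balance. By Lemma 4, there are therefore balanced distributions $q_O$, for $O\in\mathcal O$, and an integer $\ell_0$ such that
$$\mathbb P\big[\hat T\in O\mid \text{the }\ell\text{ sites are i.i.d. from }q_O\big]>\tfrac12\qquad\text{for all }O\text{ and all }\ell\ge\ell_0.\tag{6}$$
Let $P_O(\beta)$ be the probability that $\hat T\in O$ under $S_0$, given the gene rate $\beta$.

**Lemma 5.** *There is $\omega^*$ such that, for $\omega=\omega^*$, $\theta=0$ and every $\ell\ge\ell_0$, the functions $P_O$, $O\in\mathcal O$, are linearly independent.*

*Proof.* Identify the nucleotides with $\mathbb Z_2^2$. Take $Q$ from the Kimura three-parameter model, with eigenvalues $-\lambda(i)$ for $i\in\mathbb Z_2^2$, where $\lambda(0)=0$. Put $t=2h_0-h$. Choose the three positive numbers $\lambda(i)$ close to one, and choose the heights, so that these three numbers and $s,s',h,t$ are algebraically independent over $\mathbb Q$. Let $\alpha$ be irrational.

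For a pattern distribution $q$ and $I\in(\mathbb Z_2^2)^X$, define
$$\hat q(I)=\sum_x q(x)\prod_{j\in X}(-1)^{I_j\cdot x_j}.$$
Let $p_\beta$ be the pattern distribution on $S_0$ at gene rate $\beta$. The changes on different edges are independent group elements, which gives the usual Fourier description (Evans and Speed 1993). Namely, $\hat p_\beta(I)=0$ unless $\sum_jI_j=0$, and in that case
$$\hat p_\beta(I)=(1+\beta L_I/\alpha)^{-\alpha},\qquad L_I=\sum_e\tau_e\,\lambda(I_e).\tag{7}$$
Here $\tau_e$ is the length of edge $e$, and $I_e$ is the sum of the indices on one side of $e$. Writing $\mu(i,j)=\lambda(i)+\lambda(j)-\lambda(i+j)$, we have
$$L_I=s\,\mu(I_a,I_{a'})+s'\mu(I_b,I_{b'})+h\big[\lambda(I_a+I_{a'})+\lambda(I_b+I_{b'})+\lambda(I_c)\big]+t\,\lambda(I_d).$$

Let $\mathcal A$ be the affine space of vectors $q$ such that $\hat q(0)=1$, $\hat q$ vanishes on indices with nonzero sum, and $\hat q(I)=\hat q(J)$ for all zero-sum indices with $L_I=L_J$.

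*Every balanced distribution $q$ belongs to $\mathcal A$.* The vanishing condition holds because $q$ is invariant under permutations of the nucleotides. By algebraic independence, $L_I$ determines $I_d$, the two values of $\mu$, and the multiset $\{I_a+I_{a'},\,I_b+I_{b'},\,I_c\}$. Call a cherry *full* if both of its indices are nonzero. The value of $\mu$ is zero for a cherry that is not full. For a full cherry it is nonzero and determines the unordered pair of indices.

Suppose that $L_I=L_J$. There are three cases.

- If both cherries are full, then $I$ and $J$ lie in the same $H$-orbit.
- If only $A$ is full, we can use $H$ to make $I$ and $J$ agree on $A$ and vanish at $b'$. They then differ at most by $(b\,c)$. The case where only $B$ is full is symmetric.
- If neither cherry is full, we can make $I$ and $J$ vanish at $a'$ and $b'$. They then differ by a permutation of $a,b,c$, which is a product of the exchanges $(a\,c)$ and $(b\,c)$.

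A Fourier coefficient whose index vanishes at a leaf depends only on the marginal without that leaf. In every case, balance therefore gives $\hat q(I)=\hat q(J)$.

*A polynomial that vanishes at $p_\beta$ for all $\beta>0$ vanishes on $\mathcal A$.* Let $L_1,\dots,L_N$ be the distinct positive values of $L_I$. They index a system of coordinates on $\mathcal A$. Along $p_\beta$, the monomial with exponent vector $m$ equals
$$\prod_{j=1}^N(1+\beta L_j/\alpha)^{-\alpha m_j}.$$
Analytic continuation around $\beta=-\alpha/L_j$ multiplies this function by $\exp(-2\pi\sqrt{-1}\,\alpha m_j)$. Since $\alpha$ is irrational, different vectors $m$ have different lists of multipliers. Joint eigenfunctions with different lists of eigenvalues are linearly independent, which proves the assertion.

Now suppose that $\sum_Ox_OP_O(\beta)=0$ for all $\beta$. The expression
$$\sum_Ox_O\,\mathbb P[\hat T\in O\mid\text{sites i.i.d. from }q]$$
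is a polynomial in $q$ that vanishes at every $p_\beta$. It therefore vanishes at every $q_{O'}$. By (6), the resulting square system for $(x_O)$ is strictly diagonally dominant. Hence all $x_O$ are zero. ∎

### Lack of Identifiability

**Theorem 1 (Estimated topologies do not identify the species tree).** *Let $\hat T$ be an equivariant parsimony-like estimator on six taxa, such as ML or maximum parsimony with uniform tie-breaking. There is $\ell_0$, depending only on $\hat T$, with the following property. Let $\ell\ge\ell_0$ and $\delta\in(0,1)$, and let $\nu$ be a distribution of gene rates whose support has an accumulation point in $(0,\infty)$.*

*(a) For almost every $(\omega,\theta)$ there is $f_0>0$ such that, for each $f\in(0,f_0)$, there are distributions $\nu_1,\nu_2,\nu_3$ for which the three models $(S_k(f),\nu_k)$ give the same distribution of $\hat T$. Each $\nu_k$ has density between $1-\delta$ and $1+\delta$ with respect to $\nu$.*

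*(b) For almost every $\omega$ there is $f_0>0$ such that the same conclusion holds for all $f,\theta\in(0,f_0)$, and the common distribution of $\hat T$ does not depend on $f$ or $\theta$.*

*The exceptional null sets do not depend on $\ell$, $\delta$ or $\nu$. In both cases, for any number of loci, every topology-based summary method errs with probability at least $2/3$ on one of the three models. In particular, no such method is consistent.*

*Proof.* By Lemma 5, we can choose rates $\beta_1,\dots,\beta_{|\mathcal O|}$ such that $\det[P_O(\beta_j)]\ne0$ at $(\omega,\theta)=(\omega^*,0)$. By Lemma 2, the determinant remains nonzero for small $\theta>0$. A nonzero analytic function on a connected domain vanishes only on a null set. The functions $P_O$ are therefore linearly independent for almost every $(\omega,\theta)$, and also for almost every $\omega$ when $\theta=0$. We discard the countable union of the exceptional sets over $\ell$.

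Fix one of the remaining parameter values, with $\theta>0$ for (a) and $\theta=0$ for (b), and use it to define $P_O$. A nontrivial linear combination of the $P_O$ is a nonzero analytic function of $\beta$, so it cannot vanish on the whole support of $\nu$. Hence the Gram matrix
$$M_{OO'}=\int P_OP_{O'}\,d\nu$$
is invertible.

Let $P^k_O(\beta)$ and $M^k$ be the corresponding probabilities and Gram matrix under $S_k(f)$. Let $f\to0$ in case (a), and $(f,\theta)\to(0,0)$ in case (b). By Lemma 2 and bounded convergence, $M^k\to M$. The system
$$\sum_{O'}M^k_{OO'}\,x^k_{O'}=\int(P_O-P^k_O)\,d\nu,\qquad O\in\mathcal O,$$
thus eventually has a unique solution, and this solution tends to zero. Define
$$d\nu_k=\Big(1+\sum_Ox^k_OP^k_O\Big)\,d\nu.$$
Close enough to the limit, this density lies between $1-\delta$ and $1+\delta$. By construction,
$$\int P_O^k\,d\nu_k=\int P_O\,d\nu\qquad\text{for every }O.$$
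Summing over $O$ shows that $\nu_k$ has total mass one.

The three models thus give each orbit the same probability. Each species tree is $H$-invariant and $\hat T$ is equivariant, so trees in the same orbit are equally likely. The three distributions of $\hat T$ therefore coincide.

Because loci are independent, the output of a summary method has the same distribution under all three models. It gives probability at most $1/3$ to one of $T_1,T_2,T_3$. ∎

*Correct specification does not help.*—If $\mathcal K$ has nonempty interior, the theorem covers almost every true model in $\mathcal K$. It also covers ML supplied with the true $(Q,\alpha)$. Indeed, with uniform tie-breaking there are only finitely many distinct ML estimators at each $\ell$, so one null set serves for all choices of $\mathcal K$.

## Species Tree Estimation without Rate Variation

We now take all gene and site rates equal to one, and use the Jukes–Cantor matrix with nonzero eigenvalue $-1$. We delete $b'$, so that $B=b$. The topologies $T_1,T_2,T_3$ all have the cherry $aa'$, and their other cherries are $bc$, $cd$ and $bd$, respectively. Lemma 2 holds in this setting with the same proof.

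Let $\hat T$ be the Jukes–Cantor ML tree on the five taxa, with any tie-breaking rule. ASTRAL means exact maximization of the quartet score. MP-EST means exact maximization of the triplet pseudo-likelihood on the four ingroup taxa, after the gene trees have been rooted at $d$. Put
$$p_*=\frac{\arccos(-1/\sqrt3)}{2\pi}\approx0.348.$$

**Theorem 2 (Inconsistency under the Jukes–Cantor clock).**

*(a) For every $\eta>0$ there are heights $s<h<h_0$ and constants $c_0>0$ and $\ell_1$ with the following property. If $\ell\ge\ell_1$ and $0\le f,\theta\le c_0/\sqrt\ell$, then under $S_2(f)$ the law of $\hat T$ is within $\eta$, in total variation, of the law that gives $T_1,T_2,T_3$ the probabilities*
$$p_*,\qquad\frac{1-p_*}2,\qquad\frac{1-p_*}2.$$
*For sufficiently small $\eta$, ASTRAL and MP-EST then converge to $T_1$ as $g\to\infty$, although for $f>0$ the true topology is $T_2$.*

*(b) For almost every $(s,h,h_0,\theta)$ and every sufficiently large $\ell$, there is $k\in\{1,2\}$ such that, for all sufficiently small $f>0$, the probability that ASTRAL recovers $T_k$ under $S_k(f)$ tends to zero as $g\to\infty$.*

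*Proof.* We begin with $f=\theta=0$, so that the sites are i.i.d. from the pattern distribution $p$ of $S_0$.

*Step 1: A Gaussian limit.* Pairwise marginals determine the distances between leaves. By the four-point condition, $p$ lies outside the compact model of each topology without the cherry $aa'$. Such a topology is therefore selected with probability tending to zero.

On $T_k$, the parameters are the six edge lengths of the unrooted version of $S_0$ and one further length $z_k\ge0$, whose true value is zero. The distances determine these seven lengths linearly. Hence their ML estimates are consistent and the Fisher information is nonsingular.

Let $\xi_k\in L^2(p)$ be the component of $\partial_{z_k}\log p$ orthogonal to the other six scores, scaled to have norm one. Let $Z_k$ be the sum of $\xi_k$ over the sites, divided by $\sqrt\ell$. We use the standard likelihood expansion for a regular model with one parameter on the boundary (Chernoff 1954; Self and Liang 1987). It states that twice the log-likelihood ratio of $z_k\ge0$ against $z_k=0$ equals $\max(Z_k,0)^2+o_{\mathbb P}(1)$.

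The model $z_k=0$ is the same for all three topologies. By the central limit theorem,
$$\liminf_{\ell\to\infty}\mathbb P[\hat T=T_k]\ \ge\ \mathbb P\big[N_k>0\text{ and }N_k>N_j\text{ for }j\ne k\big],\tag{8}$$
where $(N_1,N_2,N_3)$ is a centered Gaussian vector with covariances $\langle\xi_j,\xi_k\rangle$.

*Step 2: The covariances.* Take $s=R$, $h=R+1$ and $2h_0-h=h+\frac12\log\rho$, where $\rho>1$. Let $R\to\infty$. Then $p$ tends to the uniform distribution.

The Fourier coefficients are given by (7), with $e^{-L_I}$ in place of the gamma average. Each pair of leaves $i,j$ supports three coefficients equal to $e^{-d_{ij}}$, where $d_{ij}$ is their distance. Coefficients supported on three or more leaves are $O(e^{-3R})$, and so are their derivatives. By Parseval's identity, a common rescaling of the Fisher inner product therefore converges to
$$\sum_{\{i,j\}}w_{ij}\,(\partial d_{ij})(\partial'd_{ij}).$$
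Here $w_{ij}=1$ for ingroup pairs other than $aa'$, $w_{ij}=1/\rho$ for pairs containing $d$, and $w_{aa'}>0$. This form is positive definite on the seven parameters of each $T_k$. We can thus compute the limiting covariances by orthogonal projection in this form.

Two of the six common directions can be removed. The difference between the pendant lengths of $a$ and $a'$ is orthogonal to all directions that are symmetric in these leaves. Changing the height of the cherry affects only $d_{aa'}$. What remains is a four-leaf problem on $A,b,c,d$, with weights
$$w_{Ab}=w_{Ac}=2,\qquad w_{bc}=1,\qquad w_{Ad}=2/\rho,\qquad w_{bd}=w_{cd}=1/\rho.$$

A vector orthogonal to the four pendant directions has entries $m_k/w_{ij}$ on the two pairs of the split of $T_k$, where $m_1+m_2+m_3=0$. Its squared norm is $\sum_kV_km_k^2$, where
$$V_1=1+\rho/2,\qquad V_2=V_3=1/2+\rho.$$
Its inner product with the direction $\partial_{z_k}$ is $-2m_k$. The Gram matrix of the three projected directions is therefore proportional to
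$$\frac{\delta_{jk}}{V_k}-\frac{1}{V_jV_k\sum_iV_i^{-1}}.$$

As $\rho\to\infty$, the correlations tend to $-1/\sqrt3$ for the pairs $(1,2)$ and $(1,3)$, and to $-1/3$ for the pair $(2,3)$. These are the inner products of three unit vectors that positively span a plane. The angle between the first vector and each of the others is $2\pi p_*$.

An isotropic Gaussian vector in this plane has its largest inner product with the first vector with probability $p_*$, and with each of the others with probability $(1-p_*)/2$. The largest inner product is almost surely positive and unique. By taking $\rho$ large and then $R$ large, we can thus make the right sides of (8) arbitrarily close to these three numbers. The numbers sum to one, so we obtain the approximation in (a) for $f=\theta=0$, with error at most $\eta/2$.

*Step 3: Adding the branch and the coalescent.* Fix these heights, and let $f,\theta\le c_0/\sqrt\ell$. With probability $1-o(1)$ as $\ell\to\infty$, the lineages of $a$ and $a'$ coalesce below height $h-f$, and the ingroup lineages coalesce below the root. On this event the gene tree is one of $T_1,T_2,T_3$. Its edge lengths differ from those of $S_0$ by a total amount $\Delta$ with expectation $O(f+\theta)$.

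Pattern probabilities are Lipschitz in the edge lengths, and $p$ is strictly positive. The Kullback–Leibler divergence from $p$ is therefore $O(\Delta^2)$ per site. By Pinsker's inequality, the law of the alignment changes in total variation by
$$O\big(\sqrt\ell\,(f+\theta)\big)+o(1)=O(c_0)+o(1).$$
This is below $\eta/2$ for small $c_0$ and large $\ell$.

*Step 4: The summary methods.* Since $p_*>1/3$, for small $\eta$ the most probable resolution of every quartet is the one in $T_1$. Hence $T_1$ uniquely maximizes the expected quartet score, and ASTRAL converges to it.

MP-EST minimizes the sum, over triplets, of the Kullback–Leibler divergences from the observed frequencies to the coalescent probabilities. In the limiting law, $aa'|b$ and $aa'|c$ have probability one. The triplets $bc|a$ and $bc|a'$ have probability $p_*$, and their two alternatives are equally likely. Suitable finite branch lengths on $((a,a'),(b,c))$ make the sum of divergences as small as we wish. Any other topology gives probability at most $1/3$ to one of these four triplets, so its sum is bounded away from zero. This strict comparison persists for nearby frequencies, which proves (a).

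For (b), fix a small $\eta$ and let $\ell\ge\ell_1$. Under $S_0$, the difference between the expected quartet scores of $T_1$ and $T_2$ is analytic in $(s,h,h_0,\theta)$ by Lemma 2. By (a), it is not identically zero. It is thus nonzero outside a null set, which we may take to be the same for all $\ell\ge\ell_1$. Let $T_k$ be the tree with the lower score. By continuity, its score remains lower under $S_k(f)$ for small $f$, and the law of large numbers completes the proof. ∎

The source of the bias is visible in Step 2. The two sequences of the cherry give more information about distances to $A$ than one sequence gives about distances to $b$ or $c$. A clock equalizes the depths of the three lineages, but not the precision with which they are observed. Part (b) shows that the effect also occurs on arbitrarily shallow trees.

### Triplet-Faithfulness on More Than Three Taxa

The proof of Theorem 1 of Roch and Warnow (2015) uses a symmetry: once three lineages have entered a common population without coalescing, their three estimated resolutions are equally likely. This is valid when the law of an estimated triplet depends, equivariantly, only on the true gene tree restricted to that triplet. That is the case in their Corollary 1, which our results leave intact.

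For estimates made on all taxa, invariance under relabeling does not imply this symmetry. This is so even for a *triplet-faithful* error model, in which the true resolution of each triplet is always the most probable estimate. On four taxa, consider the error model that replaces a rooted caterpillar $(((i,j),k),m)$ by $((i,j),(k,m))$ with probability $1/4$, and makes no other errors. It commutes with relabeling, and each triplet is correct with probability at least $3/4$.

Take the species tree $(((a,a'),b),c)$. In coalescent units, let the branch above $aa'$ tend to infinity and let the next branch tend to zero. The probabilities of the estimated triplets $ab|c$, $ac|b$ and $bc|a$ then tend to $1/4$, $1/4$ and $1/2$, so triplet consensus fails. A guarantee for gene trees estimated on all taxa therefore needs a hypothesis beyond relabeling symmetry and triplet-faithfulness.
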